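# On the Complexity of a Scaled Block Successive Overrelaxation Method for Symmetric Semi-Definite Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a linear complementarity problem $(q,M)$ with $M$ symmetric, positive semi-definite and singular, block successive overrelaxation can stall for arbitrarily many sweeps. We remove the stalls by a scaling device that only shifts the constant vector and doubles the iterate. Suppose the problem is solvable, the $m$ diagonal blocks of $M$ are nonsingular, and the relaxation parameters have a fixed bound below 2. The scaled method then reaches residual $\varepsilon$ in $O(m^2\chi^2\log^4(2\chi+\sqrt m\,R/\varepsilon))$ sweeps. Here $\chi$ is a condition number of the nonsingular principal submatrices of $M$, and $q$ enters only through $R$, the $M$-seminorm of a solution. For $n\times n$ capacitated quadratic transportation problems with weights of bounded ratio, this is $O(n^3)$ sweeps up to logarithmic factors, for arbitrary real costs, supplies, demands and capacities. The unscaled method can need order $n^3$ sweeps to gain a constant factor, even near the solution. For integer supplies, demands and capacities, it attains that rate after an explicitly bounded initial phase.

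**Key Words:** Complexity, block successive overrelaxation, linear complementarity problem, scaling, error bounds, quadratic transportation problem.

## 1. Introduction

Cottle and Pang [7] adapted the block successive overrelaxation (BSOR) method of [6] to the dual of the capacitated quadratic transportation problem. They proved that their reduced method has an accumulation point that solves the problem, and their experiments suggested that it might be efficient. The present paper asks how many sweeps are needed.

We study the linear complementarity problem $(q,M)$: find $y\in\mathbb R^N$ with

$$q+My\ge0,\qquad y\ge0,\qquad y'(q+My)=0. \tag{1}$$

The variables are partitioned into $m$ blocks, and $D$ is the block diagonal part of $M$. Three assumptions are in force throughout:

- **(H1)** $M$ is symmetric and positive semi-definite;
- **(H2)** problem (1) has a solution $y^*$;
- **(H3)** $D$ is nonsingular.

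**Remarks.** In [7], $M=FAF'$ and $q=f+FAc$, and the first two assumptions made there imply (H1) and (H2). We assume nothing about level sets. Condition (H3) is an added restriction. It holds for blocks of size one whenever $M$ has no zero row, and for the partition used in Section 6.

The solutions of (1) are the minimizers of $\psi(y;q)=q'y+\frac12y'My$ over $y\ge0$. When $A$ is positive definite, this program is dual to

$$\text{minimize } c'x+\tfrac12x'A^{-1}x\quad\text{subject to } Fx\le f, \tag{2}$$

and $y$ determines the primal point $x(y)=-A(c+F'y)$. Write $\|u\|_M^2=u'Mu$ and $\|u\|_D^2=u'Du$. Then $\|y-y^*\|_M$ is the distance, in the norm defined by $A^{-1}$, from $x(y)$ to the solution of (2).

For an index set $I$ with $M_{II}$ nonsingular, put

$$\chi_I=\max\{\|u\|_D/\|u\|_M: u\ne0,\ \operatorname{supp}u\subset I\},\qquad \chi=\max_I\chi_I\ge1. \tag{3}$$

The number $\chi$ does not involve $q$. It governs the behavior of BSOR near a nondegenerate solution, but not farther away. For instance, take

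$$M=\begin{pmatrix}1&1\\1&1\end{pmatrix},\qquad q=\begin{pmatrix}\sigma-1\\-1\end{pmatrix},\qquad 0<\sigma<1. \tag{4}$$

Here $\chi=1$ and $y^*=(0,1)$. Started at zero, Gauss–Seidel produces $(1-k\sigma,k\sigma)$ after $k\le1/\sigma$ sweeps. It creeps along a null vector of $M$, and its residual stays equal to $\sigma$ for about $1/\sigma$ sweeps.

Our main result, Theorem 4.1, is that all such stalls can be avoided at a polylogarithmic cost. The sweeps are applied, unchanged, to a sequence of problems with the same matrix. For a fixed bound on the relaxation parameters, their total number is $O(m^2\chi^2)$ times the fourth power of a logarithm, and $q$ and the accuracy appear only inside that logarithm. The algorithm does not need to know $\chi$. Section 5 treats integer data without scaling, and also gives a variant whose cost is nearly linear in $\chi$. Section 6 returns to the transportation problem.

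Luo and Tseng proved that regular splitting methods for (1) converge [12] and are eventually linear [13]. Deutsch and Hundal [8] obtained a linear rate for Dykstra's method on half-spaces, and stalling of that method is studied in [1]. Wang and Lin [21] give a rate valid from the first sweep, with a constant that depends on $q$ and on the initial level set. Park [17] has characterized the exact contraction factor of one sweep. His Lemma 3.2 implies that, for singular $M$, this factor is not bounded away from one uniformly in $q$ and the starting point.

Quadratic network problems can be solved in polynomial time by other means [3, 15, 20], and we do not improve those running times. Among first-order methods, Hinder [11] has a bound for totally unimodular linear programs that is polynomial in the magnitude of the data. The closest result known to us is that of Cole, Hertrich, Tao and Végh [4]. Their method for linear programs takes a number of steps polynomial in the dimensions and a circuit imbalance measure, and polylogarithmic in the other data. Theorem 4.1 is a result of this kind for quadratic problems and for relaxation. It fixes no variables, and the dimension enters only through $m$ and $\chi$.

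Our algorithm draws on the ideas of scaling [9], continuation in a regularization parameter [19] and iterative refinement [10]. The sources of the other tools are given where they are used.

## 2. Preliminary discussion

Let $\|v\|_*^2=v'D^{-1}v$, and let $\Lambda$ be the largest eigenvalue of $D^{-1}M$. By (H1), $1\le\Lambda\le m$. For a solvable problem and $y\ge0$, let $\Delta(y;q)$ be the *gap* between $\psi(y;q)$ and its minimum over the nonnegative orthant. We omit $q$ when it is clear from the context.

**Proposition 2.1.** *Let $q$ and $u$ be any vectors with $s=q+Mu\ge0$. Then $(q,M)$ is solvable, and for all $y\ge0$,*

$$\Delta(y;q)\le s'y+\tfrac12\|y-u\|_M^2. \tag{5}$$

*Equality holds if $u$ solves $(q,M)$.*

*Proof.* We have $\psi(y;q)=s'y+\frac12\|y-u\|_M^2-\frac12\|u\|_M^2$. Thus $\psi\ge-\frac12\|u\|_M^2$ on the orthant, which gives (5). The minimum is attained by the Frank–Wolfe theorem. If $u$ is a solution, then $\psi(u;q)=-\frac12\|u\|_M^2$. □

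Note that $u$ need not be nonnegative in (5). Define the *residual* of $y\ge0$ by

$$\rho(y;q)^2=\min_{s\ge0}\ \{\,2s'y+\|q+My-s\|_*^2\,\}. \tag{6}$$

It vanishes exactly at the solutions. With $v=q+My$, the minimizer is $s=v+D(z-y)$, where $z$ solves $(v-Dy,D)$. So evaluating $\rho$ costs one block Jacobi step.

**Proposition 2.2.** *Let $y\ge0$ and $\rho=\rho(y;q)$.*

- *(a) $(q+My)'(y-z)\le\frac12\rho^2+\rho\|y-z\|_D$ for all $z\ge0$.*
- *(b) $\rho(y;\tilde q)\le\rho+\|\tilde q-q\|_*$ for all $\tilde q$.*
- *(c) If $(q,M)$ is solvable, then $\rho^2\le2\Lambda\,\Delta(y;q)$.*

*Proof.* Let $s$ attain the minimum in (6). The left side of (a) equals $(q+My-s)'(y-z)+s'y-s'z$, and (a) follows. For (b), use the same $s$ and the triangle inequality. For (c), take $s=q+My^*$ in (6), note that $\|Mu\|_*^2\le\Lambda\|u\|_M^2$, and use the equality case of (5). □

A vector $u$ *conforms* to $d$ if $u_jd_j>0$ whenever $u_j\ne0$. A *circuit* is a nonzero null vector of $M$ with minimal support. The next fact is a standard form of conformal decomposition [18].

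**Proposition 2.3.** *Every $d\in\mathbb R^N$ can be written as $d=d^\circ+\sum_lt_lg_l$, where $t_l>0$, the $g_l$ are circuits, all terms conform to $d$, and $\|d^\circ\|_D\le\chi\|d\|_M$. If $y\ge0$ and $y+d\ge0$, then adding any subset of the terms to $y$ gives a nonnegative vector.*

*Proof.* The vectors $u$ that conform to $d$ and satisfy $Mu=Md$ form a pointed polyhedron containing $d$. Write $d$ as a convex combination $d^\circ$ of its vertices plus a nonnegative combination of its extreme directions. These directions are circuits.

If $u$ is a vertex with support $I$, the columns of $M$ indexed by $I$ are independent. By (H1), $M_{II}$ is then nonsingular, so $\|u\|_D\le\chi\|u\|_M=\chi\|d\|_M$. The bound passes to $d^\circ$ by convexity. Finally, each coordinate of a partial sum lies between $0$ and the corresponding coordinate of $d$. □

Although the residual does not control the gap uniformly in $q$, it does control the primal error. This is a version of the known Lipschitz dependence of a projection on the right-hand side of a polyhedron (see [22]).

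**Theorem 2.1.** *If $y^*$ solves $(q,M)$, then $\|y-y^*\|_M\le2\chi\,\rho(y;q)$ for all $y\ge0$.*

*Proof.* Decompose $d=y^*-y$ by Proposition 2.3. Since $Md=Md^\circ$,

$$\|d\|_M^2=(q+My^*)'d^\circ-(q+My)'d^\circ.$$

The first term is nonpositive, because $y^*-d^\circ\ge0$ and $y^*$ is complementary to $q+My^*$. Proposition 2.2(a) with $z=y+d^\circ$ bounds the second. Hence

$$\|d\|_M^2\le\tfrac12\rho^2+\rho\chi\|d\|_M,$$

and the claim follows because $\chi\ge1$. □

## 3. Progress of the sweeps

Fix $\omega^*\in(0,2)$ and put $\gamma=\omega^*(2-\omega^*)$. A *sweep* from $y\ge0$ treats the blocks $i=1,\dots,m$ in turn. It finds the minimizer $\bar y_i\ge0$ of $\psi$ over block $i$, with the other blocks at their current values. It then replaces $y_i$ by $y_i+\omega_i(\bar y_i-y_i)$. The parameter $\omega_i$ may be any number in $[\min\{\omega^*,1\},\omega^*]$ that keeps the block nonnegative.

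Let $\tilde y$ be the resulting vector. The sweep ends with an optional *reduction*: its output is $y^+=\tilde y-u\ge0$, where $u\ge0$ and $Mu=0$. Under (H3), this description includes an iteration of the Reduced BSOR Algorithm of [7].

**Proposition 3.1.** *If $(q,M)$ is solvable, every sweep satisfies*

$$\psi(y)-\psi(y^+)\ \ge\ \max\Big\{\frac{\gamma}{8m^2}\,\rho(y)^2,\ \frac\gamma8\,\|\tilde y-y\|_D^2\Big\}.$$

*Proof.* Put $h_i=\bar y_i-y_i$, and let $s_i$ be the $i$-th block of the gradient at the $i$-th block minimizer. Then $s_i\ge0$ and $s_i'\bar y_i=0$. Just before the step, this block of the gradient is $s_i-M_{ii}h_i$. The step therefore lowers $\psi$ by

$$\omega_is_i'y_i+\tfrac12\omega_i(2-\omega_i)\,h_i'M_{ii}h_i.$$

The reduction lowers $\psi$ by $q'u=(q+My^*)'u\ge0$. Since $2\omega_i\ge\omega_i(2-\omega_i)\ge\gamma$,

$$\psi(y)-\psi(y^+)\ge\tfrac\gamma2\big(s'y+\|h\|_D^2\big). \tag{7}$$

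The second bound now follows from $\|\tilde y-y\|_D\le2\|h\|_D$.

Let $L$ be the strictly lower block triangular part of $M$, and let $\Omega$ multiply block $i$ by $\omega_i$. Then $s-(q+My)=(D+L\Omega)h$. By (H1), every block of $D^{-1/2}LD^{-1/2}$ has norm at most one, so this matrix has norm at most $m-1$. Consequently

$$\rho(y)^2\le2s'y+(2m-1)^2\|h\|_D^2\le4m^2\big(s'y+\|h\|_D^2\big),$$

and (7) gives the first bound. □

The next result shows that order $\chi^2$ sweeps may be needed even when there is no stall.

**Proposition 3.2.** *Let $M_{II}$ be nonsingular. Let $y^*\ge0$ have support $I$, let $s^*\ge0$ have the complementary support, and put $q=s^*-My^*$. There are starting points arbitrarily close to $y^*$ from which at least $\gamma\chi_I^2/16$ sweeps are needed to divide the gap by four.*

*Proof.* Let $u$ attain $\chi_I$ in (3), and start from $y^0=y^*+\theta u$ with $\theta>0$ small. Its gap is $\Delta_0=\frac12\theta^2\|u\|_M^2$.

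All later points, including the block minimizers, have gap at most $\Delta_0$. By the equality case of (5), their gradients are close to $s^*$, hence positive outside $I$. It follows that all iterates are supported in $I$. As $M_{II}$ is nonsingular, no nonzero reduction is possible.

If $\Delta(y^k)\le\Delta_0/4$, then

$$\|y^k-y^*\|_D\le\chi_I\sqrt{2\Delta(y^k)}\le\tfrac12\|y^0-y^*\|_D.$$

Thus $\|y^k-y^0\|_D^2\ge\chi_I^2\Delta_0/2$. On the other hand, Proposition 3.1 and the Cauchy–Schwarz inequality give $\|y^k-y^0\|_D^2\le8k\Delta_0/\gamma$. □

## 4. The Scaled BSOR Algorithm

Given an approximate solution $y$, consider the problems with constant vectors

$$q(t)=q+(1-t)My,\qquad 0<t\le1. \tag{8}$$

If $y$ were an exact solution, $ty$ would solve $(q(t),M)$ with the same slack vector. Problem $(q(t),M)$ is thus a copy of (1) in which the multipliers, and with them the lengths of the stalls, are shrunk by the factor $t$. We start with a very small $t$ and double it repeatedly. Before each doubling, the error left by the sweeps is absorbed into the constant vector, so that it is not doubled too.

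Let $\varepsilon>0$ be the tolerance.

**Step 0.** Set $y=0$ and $r=\rho(0;q)$.

**Step 1.** If $r\le\varepsilon$, stop. Otherwise let $J$ be the least nonnegative integer with $2^{-J}\|y\|_M\le r$. Set
$$\delta=\frac r{2(J+1)},\qquad q^J=q(2^{-J}),\qquad j=J,\qquad z=0.$$

**Step 2.** Starting from $z$, apply sweeps to $(q^j,M)$ until the residual for that problem is at most $\delta$. Let $z^j$ be the point reached, and let $s^j$ be the corresponding minimizer in (6).

**Step 3.** If $j>0$, set
$$q^{j-1}=s^j-M(z^j+2^{-j}y),\qquad z=2z^j,$$
decrease $j$ by one, and go to Step 2. If $j=0$, replace $y$ by $z^0$ and $r$ by $r/2$, and go to Step 1.

We call one execution of Step 2 a *stage*. The $J+1$ stages that follow an execution of Step 1 form a *cycle*.

**Theorem 4.1.** *Assume (H1)–(H3). Put $R=\|y^*\|_M$ and*

$$\ell=2+\log_2\big(2\chi+\sqrt m\,R/\varepsilon\big).$$

*The Scaled BSOR Algorithm stops after at most $\ell^2$ stages and at most*

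$$160\,\gamma^{-1}m^2\chi^2\,\ell^{\,4}$$

*sweeps. Its output satisfies $y\ge0$, $\rho(y;q)\le\varepsilon$ and $\|y-y^*\|_M\le2\chi\varepsilon$.*

The proof rests on two lemmas. The first says that the solutions of the problems (8) stay close to the ray through $y$, however large $y$ may be.

**Lemma 4.1.** *Suppose $\|y-y^*\|_M\le\Phi$ and $0<t\le1$. Then $(q(t),M)$ is solvable, and*

$$\Delta(0;q(t))\le\tfrac12\big(\Phi+t\|y\|_M\big)^2.$$

*Each of its solutions $u_t$ satisfies $\|u_t-ty\|_M\le\Phi$.*

*Proof.* Put $s^*=q+My^*$. The vector $u=y^*-(1-t)y$ satisfies $q(t)+Mu=s^*\ge0$. Proposition 2.1 then gives solvability and the bound on the gap.

Now put $s_t=q(t)+Mu_t$. By complementarity,

$$(u_t-ty^*)'(s_t-s^*)=-u_t's^*-t\,s_t'y^*\le0.$$

Moreover,

$$s_t-s^*=M\big[(u_t-ty^*)+(1-t)(y-y^*)\big].$$

The Cauchy–Schwarz inequality yields $\|u_t-ty^*\|_M\le(1-t)\Phi$. Since $\|ty^*-ty\|_M\le t\Phi$, the last assertion follows. □

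**Lemma 4.2.** *Suppose $\rho(y;q)\le r$ at the start of a cycle. Then every problem $(q^j,M)$ of the cycle is solvable, every stage starts with gap at most $5\chi^2r^2$, and $\rho(z^0;q)\le r/2$. This holds however the points $z^j\ge0$ with $\rho(z^j;q^j)\le\delta$ are found.*

*Proof.* By Theorem 2.1, Lemma 4.1 applies with $\Phi=2\chi r$. By the choice of $J$, the first stage starts with gap at most $\frac12(2\chi r+r)^2\le5\chi^2r^2$.

Write $t_j=2^{-j}$ and $e^j=q^j-q(t_j)$, so that $e^J=0$. Since $q(2t)=q(t)-tMy$, Step 3 gives

$$e^{j-1}=e^j+(s^j-q^j-Mz^j).$$

By (6), the vector in parentheses has $\|\cdot\|_*$-norm at most $\delta$. Hence $\|e^j\|_*\le(J-j)\delta$, and Proposition 2.2(b) gives

$$\rho(z^j;q(t_j))\le(J-j+1)\,\delta\le r/2. \tag{9}$$

For $j=0$ this is the claimed bound on $\rho(z^0;q)$.

Let $j>0$. Apply Theorem 2.1 to the problem $(q(t_j),M)$, using (9), and then apply Lemma 4.1. We obtain

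$$\|z^j-t_jy\|_M\le\|z^j-u_{t_j}\|_M+\|u_{t_j}-t_jy\|_M\le\chi r+2\chi r.$$

By construction, $u=z^j+t_jy$ satisfies $q^{j-1}+Mu=s^j\ge0$. Proposition 2.1 shows that $(q^{j-1},M)$ is solvable and that

$$\Delta(2z^j;q^{j-1})\le2(s^j)'z^j+\tfrac12\|z^j-t_jy\|_M^2\le\delta^2+\tfrac92\chi^2r^2\le5\chi^2r^2.\qquad\square$$

*Proof of Theorem 4.1.* Suppose $\rho(y;q)\le r$ at Step 1, as is true initially. Each sweep of the ensuing cycle starts from a point whose residual exceeds $\delta$. By Proposition 3.1, it lowers the gap by more than $\gamma\delta^2/(8m^2)$. By Lemma 4.2, a stage therefore contains at most

$$\frac{40\,m^2\chi^2r^2}{\gamma\delta^2}=160\,\gamma^{-1}m^2\chi^2(J+1)^2$$

sweeps. The same lemma shows that $\rho(y;q)\le r$ holds again at the next execution of Step 1.

In every cycle $r>\varepsilon$, and Theorem 2.1 gives $\|y\|_M\le R+2\chi r$. Thus either $J=0$ or $2^{J-1}<R/\varepsilon+2\chi$. In both cases $J+1\le\ell$.

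Since $\Delta(0;q)=R^2/2$, Proposition 2.2(c) gives $\rho(0;q)\le\sqrt m\,R$. There are consequently at most $\ell$ cycles. Multiplying these bounds gives the stated counts. The bounds on the output follow from $\rho(y;q)\le r\le\varepsilon$ and Theorem 2.1. □

**Remark.** In example (4), the algorithm reaches residual $\sigma/2$ in $O(\log^4(2/\sigma))$ sweeps, against order $1/\sigma$ for Gauss–Seidel.

More generally, let $F$ be a totally unimodular $N\times p$ matrix and let $A$ be positive definite. If $u$ is supported on independent rows of $F$, Cramer's rule gives $\|u\|_2\le p\|F'u\|_2$. Also $\lambda_{\max}(D)\le Np\,\lambda_{\max}(A)$. Hence $\chi^2\le Np^3\operatorname{cond}(A)$. For fixed $\omega^*$, the number of sweeps for (2) is thus polynomial in $N$, $p$, $\operatorname{cond}(A)$ and $\log(2+R/\varepsilon)$, for all real $c$ and $f$ for which (2) is feasible.

## 5. Two extensions

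We first consider the unscaled method. For integer constraints, a stall cannot have an arbitrarily small slope, and this gives an explicit bound. The argument is akin to the proximity theorems of [5].

Suppose that $M=FAF'$, with $F$ integer and $A$ positive definite. The circuits are then null vectors of $F'$, and we scale each to have relatively prime integer entries. Let $\Gamma$ be the largest value of $\|g\|_D$ over these circuits, with $\Gamma=0$ if there are none.

**Theorem 5.1.** *Assume in addition that $q=f+FAc$ with $f$ integer and $c$ real. For each $y\ge0$ there is a solution $z$ of (1) with*

$$\|y-z\|_D\le\chi\sqrt{2\Delta(y)}+\Gamma\,\Delta(y). \tag{10}$$

*Starting with gap $\Delta_0>\varepsilon$, the unscaled method has gap at most $\varepsilon$ after $k$ sweeps whenever*

$$k\ge64\,\gamma^{-1}m^2\big(2\chi^2\ln(\Delta_0/\varepsilon)+\Gamma^2\Delta_0\big).$$

*Proof.* Put $s^*=q+My^*$ and $\Delta=\Delta(y)$, and decompose $d=y-y^*$ by Proposition 2.3. Adding any one term to $y^*$ gives a nonnegative vector, so $(s^*)'d^\circ\ge0$ and $(s^*)'g_l\ge0$. Moreover, $(s^*)'g_l=f'g_l$ is an integer.

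Let $z$ be $y^*$ plus the terms $t_lg_l$ with $f'g_l=0$. Then $z\ge0$, $Mz=My^*$ and $(s^*)'z=0$, so $z$ is a solution. The remaining circuits have $f'g_l\ge1$, so their coefficients sum to at most $(s^*)'y\le\Delta$. As $\|d\|_M^2\le2\Delta$, inequality (10) follows.

By convexity and Proposition 2.2(a), $\Delta\le\frac12\rho^2+\rho\|y-z\|_D$. Hence either $\rho^2\ge\Delta$ or $\rho\|y-z\|_D\ge\Delta/2$. With (10), both cases give

$$\rho^2\ge\frac{\Delta}{8(2\chi^2+\Gamma^2\Delta)}.$$

The function $\Delta\mapsto2\chi^2\ln\Delta+\Gamma^2\Delta$ is increasing and concave, with derivative $(2\chi^2+\Gamma^2\Delta)/\Delta$. By Proposition 3.1, each sweep lowers it by at least $\gamma/(64m^2)$ while the gap remains positive. The count follows. □

The second extension exploits the fact that Lemma 4.2 allows any method in Step 2. We use the following known result [2, Theorem 10.42]. Let $h$ be $\mu$-strongly convex with $K$-Lipschitz gradient, and let $h^*$ be its minimum over a closed convex set. Then $k$ steps of the accelerated projected gradient method, from a feasible point $\bar z$, give a feasible $z$ with

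$$h(z)-h^*\le2\big(1-\sqrt{\mu/K}\big)^k\big(h(\bar z)-h^*\big). \tag{11}$$

In the norm $\|\cdot\|_D$, a step for our problems costs one multiplication by $M$ and one block Jacobi solve. We apply the method to a regularized objective, as in [16].

**Theorem 5.2.** *Assume (H1)–(H3), and suppose $\chi$ and $\Lambda$ are known (upper bounds may replace them throughout). In a stage with starting point $\bar z$, replace the sweeps by accelerated projected gradient steps for*

$$h(z)=\psi(z;q^j)+\tfrac\mu2\|z-\bar z\|_D^2,\qquad z\ge0,\qquad \mu=\frac1{80\chi^2(J+1)^2}.$$

*The algorithm then stops, with the output guarantees of Theorem 4.1, after $O\big(\sqrt\Lambda\,\chi\,\ell^3\log(\Lambda\chi\ell)\big)$ steps.*

*Proof.* Put $B=5\chi^2r^2$, so that $\mu B=\delta^2/4$. Let $z_\mu$ minimize $h$, and let $s=\nabla h(z_\mu)\ge0$. Strong convexity and Lemma 4.2 give

$$\tfrac\mu2\|\bar z-z_\mu\|_D^2\le h(\bar z)-h^*\le B-\tfrac\mu2\|\bar z-z_\mu\|_D^2.$$

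Hence $\mu\|\bar z-z_\mu\|_D\le\delta/2$. For $z\ge0$ we have

$$q^j+Mz-s=M(z-z_\mu)-\mu D(z_\mu-\bar z),\qquad h(z)-h^*\ge s'z+\tfrac12\|z-z_\mu\|_M^2.$$

Using $s$ in (6), we find

$$\rho(z;q^j)\le\sqrt{2\Lambda\,(h(z)-h^*)}+\delta/2.$$

By (11) with $K=\Lambda+\mu\le2\Lambda$, the stage ends within $\lceil\sqrt{2\Lambda/\mu}\,\ln(4\Lambda/\mu)\rceil$ steps. As before, $J+1\le\ell$ and there are at most $\ell^2$ stages. □

**Remark.** Both Theorem 4.1 and Theorem 5.2 apply to linear programs through Mangasarian's perturbation [14]. Suppose $\bar x$ minimizes $c'x$ subject to $Fx\le f$. In (2), take $A=I$ and replace $c$ by $Tc$ with $T>0$. The solution of (2) then exceeds the optimal linear cost by at most $\|\bar x\|_2^2/(2T)$, while $R\le T\|c\|_2+\|\bar x\|_2$. The large parameter $T$ therefore enters both bounds only through $\ell$.

## 6. The capacitated quadratic transportation problem

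Let there be $n$ sources, $n$ sinks and an arc set $E$, with no isolated node. The problem is (2) with $A=\operatorname{diag}(w_e)$, $w_e>0$, and the constraints

$$\sum_jx_{ij}\le a_i,\qquad-\sum_ix_{ij}\le-b_j,\qquad-x_e\le0,\qquad x_e\le C_e.$$

These four groups are the blocks, so $m=4$. Rows in one group have disjoint supports. Hence $D$ is diagonal and nonsingular, and a sweep or a residual evaluation costs $O(|E|)$ operations. When total supply equals total demand, the first two groups hold with equality at every feasible point. Put

$$W=\sum_ew_e,\qquad \Theta=nW/\min_ew_e.$$

For weights of bounded ratio, $\Theta=O(n^3)$.

**Proposition 6.1.** *We have $\chi^2\le20\,\Theta$ and $\Gamma^2\le4W$.*

*Proof.* Let $u=(\alpha,\beta,\lambda,\nu)$ be supported on independent rows of $F$. For $e=(i,j)$, put $h_e=\alpha_i-\beta_j-\lambda_e+\nu_e$. Then

$$\|u\|_M^2=\sum_ew_eh_e^2,\qquad\|u\|_D^2=\sum_ew_e(\alpha_i^2+\beta_j^2+\lambda_e^2+\nu_e^2).$$

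By independence, at most one of $\lambda_e,\nu_e$ is nonzero. Call $e$ *free* if both vanish, and call the $\alpha_i$ and $\beta_j$ *potentials*.

Every component of the graph of free arcs contains a node of zero potential. Otherwise, give that component potential one and all other nodes potential zero. Cancel the resulting difference on each non-free arc by the bound row that lies in the support of $u$. This would produce a dependence among the rows of the support.

Each node is therefore joined to a node of zero potential by at most $2n-1$ free arcs. So the largest absolute potential $P$ satisfies

$$P^2\le(2n-1)\|u\|_M^2/\min_ew_e.$$

Also $\lambda_e^2+\nu_e^2\le2h_e^2+8P^2$. Thus

$$\|u\|_D^2\le10WP^2+2\|u\|_M^2\le20\,\Theta\,\|u\|_M^2.$$

Finally, $F$ is totally unimodular, so its circuits have entries $0,\pm1$. It follows that $\Gamma^2\le\operatorname{tr}D=4W$. □

**Theorem 6.1.** *Suppose the transportation problem is feasible. Measure primal distances in the norm defined by $A^{-1}$, and let $R$ be the distance from $-Ac$ to the feasible set.*

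*(a) For arbitrary real costs, supplies, demands and capacities, the Scaled BSOR Algorithm with tolerance $\varepsilon/(2\sqrt{20\Theta})$ returns $y$ with $x(y)$ within $\varepsilon$ of the optimal flow. It uses*
$$O\big(\gamma^{-1}\Theta\log^4(2+\Theta+R/\varepsilon)\big)$$
*sweeps.*

*(b) If supplies, demands and capacities are integers, then for arbitrary real costs the unscaled method reduces a gap $\Delta_0$ to $\varepsilon\le\Delta_0/2$ in*
$$O\big(\gamma^{-1}(\Theta\log(\Delta_0/\varepsilon)+W\Delta_0)\big)$$
*sweeps.*

*(c) For each $n\ge2$ there is an instance with all $n^2$ arcs, unit weights and integer data that has the following property. From suitable points arbitrarily close to a dual solution, the unscaled method needs at least $\gamma n^3/16$ sweeps to divide the gap by four.*

*Proof.* Since $R=\|y^*\|_M$, parts (a) and (b) follow from Proposition 6.1 and Theorems 4.1 and 5.1.

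For (c), consider the path through source 1, sink 1, source 2, sink 2, and so on. Let $I$ consist of all node rows except that of source 1, together with the nonnegativity rows of the arcs off the path. These rows are independent.

Give the nodes the potentials $0,1,\dots,2n-1$ in path order, and choose $\lambda$ so that $h_e=0$ off the path. The resulting vector $u$ is supported in $I$, and

$$\|u\|_M^2=2n-1,\qquad\|u\|_D^2\ge n\sum_{k=0}^{2n-1}k^2\ge(2n-1)\,n^3.$$

Hence $\chi_I^2\ge n^3$.

Let $x^*$ equal one on the path and zero elsewhere. Take all capacities equal to two. Take the supplies and demands to be the row and column sums of $x^*$, with one extra unit of supply at source 1. Then $s^*=f-Fx^*$ is positive exactly outside $I$. Let $y^*$ be the indicator vector of $I$, and put $c=-x^*-F'y^*$. Then $q=f+Fc=s^*-My^*$, and Proposition 3.2 applies. □

## 7. Concluding remarks

With scaling, the number of sweeps needed from a cold start is governed by the same constant $\chi^2$ that limits the unscaled method near a solution, up to factors depending on $m$ and $\omega^*$ and a power of a logarithm. For the transportation problem with weights of bounded ratio, this gives a polynomial bound for the sweeps of [7], with only logarithmic dependence on the remaining data.

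Our counts assume exact arithmetic, and we have not tested the algorithm numerically. The dependence on the ratio of the weights is polynomial rather than logarithmic. The lower bounds concern the unscaled method only. We do not know whether (H3) can be dropped, or whether the fourth power in Theorem 4.1 can be lowered to the first while keeping the factor $m^2\chi^2$.
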